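\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Multi-step Consistency Models: \\ A Short Proof of Fast Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step consistency sampling alternates a jump along the probability flow ODE with a step of Gaussian noise. Jain, Huang, Ma and Zhang showed that, when the estimated score is $L$-Lipschitz and accurate in mean square, this sampler reaches KL divergence $O(\varepsilon^2)$ in $O(L\log(d/\varepsilon))$ steps. We prove their theorem in about a page, under the same assumptions and with a smaller bound. The proof shifts the Gaussian inputs of the sampler so that its output becomes exact, and computes the cost of the shift by one change of variables. The initialization error is one coordinate of this shift, so no convergence theory for the forward process is needed. The proof also does without the KL chain rule and Gr\"onwall's inequality. Finally, we show that the Lipschitz assumption cannot be dropped: the non-smooth variant stated in the same paper is false.
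\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a process that turns the data into Gaussian noise. The reversal can be carried out by a stochastic differential equation (SDE) or by the probability flow ordinary differential equation (PF ODE), both driven by a learned score function \citep{song2021}. Solving either equation numerically takes many steps. Consistency models \citep{song2023} learn the solution map of the ODE instead, and their extension by \citet{kim2023} can jump between any two times.

\citet{jain2025} gave a theoretical account of the resulting speed-up. Their sampler follows each jump by a shorter noising step. Their main result (Theorem 3.1 there) bounds its KL error with a step size that depends only on the Lipschitz constant of the estimated score. The proof has five lemmas and three separate parts. First, data processing, the chain rule and the Gaussian KL formula split the error over the steps. Second, a differential inequality, combined with the inequalities of Young and Gr\"onwall, controls each jump. Third, an entropy estimate for Gaussian mixtures and the exponential KL convergence of Langevin dynamics control the initialization. That convergence is quoted, and amounts to the Gaussian log-Sobolev inequality. This leads us to ask:
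\begin{quote}
\emph{Can the initialization error and the errors of all the jumps be accounted for by one elementary computation?}
\end{quote}

In this work we show that they can. An error made just before a noising step can be cancelled exactly by shifting the noise of that step. The initial Gaussian sample can itself be written as the result of a noising step, so its error can be cancelled in the same way. With all its inputs shifted, the sampler outputs the target distribution, and the KL error is at most half the mean squared length of the shift.

\noindent
Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{jain2025} from the translation invariance of Lebesgue measure, the inequality $\log a\le a-1$, and the triangle and Cauchy--Schwarz inequalities. The whole argument is in Appendices~\ref{app:exact} and~\ref{app:main}.
\item The proof improves both terms of their bound. The initialization term decays as $e^{-2T}$ in place of $e^{-T}$, and the constant $e^2/4$ in the score term becomes $1$.
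\item We give a counterexample to their non-smooth variant (Theorem 3.3 there), and an additional hypothesis under which steps of the order claimed there are valid.
\end{itemize}
We do not revisit their results on distillation training.

\subsection{Related Work}

\paragraph{SDE-based analysis.}
Girsanov's theorem is the standard way to turn score error into KL error for the reverse SDE \citep{chen2023sampling}. The initialization is usually treated by a separate lemma. The bound $(d+m_2)e^{-T}$ comes from \citet{chen2023improved}. It is known that convexity of KL can replace the log-Sobolev inequality in such a lemma; see, for example, \citet{jiao2024}.

\paragraph{ODE-based analysis.}
Wasserstein stability of a flow with a Lipschitz learned velocity appears in \citet{albergo2023} and \citet{benton2023}. On a short interval, the contraction estimate from the Picard--Lindel\"of theorem is enough, and that is what we use. \citet{chen2023flow} convert Wasserstein error to total variation error with a Langevin corrector. For samplers without noise, it is known that a small score error alone does not ensure accuracy \citep{li2024}; see also \citet{cont2026} and \citet{zhou2026}. Our counterexample shows that the noising steps do not remove this obstruction.

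\paragraph{Consistency model analysis.}
\citet{lyu2024} and \citet{spagnoletti2026} study multi-step sampling through Wasserstein recursions. The closest work to ours is \citet{jain2025}, from which we take the theorem and the exact comparison chain of Appendix~\ref{app:exact}. \citet{chen2025} use a similar chain for consistency functions that jump to time zero, and \citet{jainzhang2025} adapt it to discretized diffusion samplers. These three papers all use the KL chain rule together with a separate convergence bound for the forward process.

\paragraph{Gaussian shifts.}
The principle that an adapted shift $u$ of Gaussian noise costs at most $\frac12\E\|u\|^2$ in relative entropy goes back to \citet{follmer1985}; see \citet[Proposition 1]{lehec2013}. We prove the finite-dimensional case that we need directly. For the jumps it gives the same cost as the chain rule. For the initialization it gives a case of the known reverse transport inequality for the Ornstein--Uhlenbeck process. \citet{altschuler2023,altschuler2024} develop shift arguments for such inequalities and for sampling error. The tools are therefore classical, and our contribution is to arrange the sampler so that a single shift proves the whole theorem.

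\section{Preliminaries, Setup and Assumptions}

We recall the setting of \citet{jain2025}: the forward process, the two consistency functions, the sampler and the assumptions.

\paragraph{Diffusion models.}
Let $\gamma=\mathcal N(0,I_d)$, and write a noising step of duration $\tau$ as
\[
N_\tau(x,z)=e^{-\tau}x+\sigma_\tau z,\qquad \sigma_\tau^2=1-e^{-2\tau}.
\]
Let $p_t$ be the law of $N_t(y,z)$ for independent $y\sim p_{\mathrm{data}}$ and $z\sim\gamma$. A noising step with fresh noise $z\sim\gamma$ sends $p_t$ to $p_{t+\tau}$, and it sends $\gamma$ to itself. The score is $s_t=\nabla\log p_t$, and $\hat s_t(x)$ is an estimate of it, measurable in $(t,x)$. The true and empirical PF ODEs are
\begin{equation}\label{eq:odes}
\frac{d}{dt}x(t)=-x(t)-s_t(x(t)),\qquad
\frac{d}{dt}\hat x(t)=-\hat x(t)-\hat s_t(\hat x(t)).
\end{equation}

\paragraph{Consistency model.}
For $t'\le t$, let $f(t',t,\cdot)$ and $\hat f(t',t,\cdot)$ be the solution maps of these two equations from time $t$ back to time $t'$. The true flow follows the forward marginals \citep{song2021}:
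\begin{equation}\label{eq:marginals}
x\sim p_t\quad\Longrightarrow\quad f(t',t,x)\sim p_{t'}.
\end{equation}
The existence of the two maps and property \eqref{eq:marginals} are part of the setup in \citet{jain2025}. Appendix~\ref{app:conventions} explains why they impose no extra condition.

\paragraph{Notational remark.}
We use the same symbol for a law and its density. Points on an ODE trajectory are written $x(t)$, and iterates of a sampler are written $x_k$. All norms are Euclidean.

\subsection{Multi-step sampling with consistency functions}

Fix times $0<t_0<\dots<t_K=T$ and $t'_k\in[0,t_k)$ for $0\le k<K$. Step $k$ of Algorithm~\ref{alg} jumps from $t_k$ back to $t'_{k-1}$, then adds noise up to time $t_{k-1}$. For $1\le k\le K$ put
\[
h_k=t_k-t_{k-1},\qquad h'_k=t_k-t'_{k-1},\qquad \tau_k=t_{k-1}-t'_{k-1},
\]
and abbreviate $f_k=f(t'_{k-1},t_k,\cdot)$ and $\hat f_k=\hat f(t'_{k-1},t_k,\cdot)$. Conditions on $\hat s_t$ are imposed at the times that the sampler visits, $\min_k t'_k<t\le T$.

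\begin{assumption}\label{as:score}
At each such time, $\E_{x\sim p_t}\|\hat s_t(x)-s_t(x)\|^2\le\es^2$.
\end{assumption}

\begin{assumption}\label{as:moment}
The second moment $m_2=\E_{y\sim p_{\mathrm{data}}}\|y\|^2$ is finite.
\end{assumption}

\begin{algorithm}[H]
\caption{The multi-step sampler of \citet{jain2025}}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\hat x_K\sim\gamma$
\FOR{$k=K,\dots,1$}
\STATE Draw a fresh $z_{k-1}\sim\gamma$ and set $\hat x_{k-1}=N_{\tau_k}\big(\hat f_k(\hat x_k),z_{k-1}\big)$
\ENDFOR
\STATE Return $\hat x_0$, whose law is denoted by $\hat p_{t_0}$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We first state the convergence theorem and the resulting iteration count. We then turn to the case without a Lipschitz assumption.

\subsection{KL convergence of multi-step sampling}

Only the estimated score needs to be smooth. No such condition is placed on the true score.

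\begin{assumption}\label{as:lip}
At each visited time, $\hat s_t$ is $L$-Lipschitz, where $L\ge1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:score}--\ref{as:lip} hold and that $h'_k\le\frac1{2(1+L)}$ for all $k$. Then
\begin{equation}\label{eq:main}
\KL{p_{t_0}}{\hat p_{t_0}}\le\frac{d+m_2}{2(e^{2T}-1)}+\es^2\sum_{k=1}^K\frac{(h'_k)^2}{\tau_k}.
\end{equation}
In particular, for $T\ge1/4$ we obtain the bound of \citet[Theorem 3.1]{jain2025}:
\begin{equation}\label{eq:original}
\KL{p_{t_0}}{\hat p_{t_0}}\le(d+m_2)e^{-T}+e^2\es^2\sum_{k=1}^K\frac{(h'_k)^2}{4(t_{k-1}-t'_{k-1})}.
\end{equation}
\end{theorem}

\noindent
\textit{Proof Sketch.} The complete proof is in Appendix~\ref{app:main}. It rests on the identity
\begin{equation}\label{eq:shift}
N_\tau(x,z)=N_\tau\Big(\hat x,\;z+\frac{x-\hat x}{\sqrt{e^{2\tau}-1}}\Big),
\end{equation}
which holds because $\sigma_\tau=e^{-\tau}\sqrt{e^{2\tau}-1}$. Draw the initial point as $N_T(g,z_K)$ with $g,z_K\sim\gamma$. By \eqref{eq:shift}, shifting $z_K$ replaces $g$ by a data point, and shifting $z_{k-1}$ replaces $\hat f_k$ by $f_k$. The shifted sampler is therefore exact. A change of variables bounds the KL error by half the mean squared length of the shift. The shift of $z_K$ gives the first term of \eqref{eq:main}, and the others give the sum.

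\begin{remark}[Comparison with the printed statement]\label{rem:reading}
The original proof requires $T>1$ (Lemma B.5 there), so the condition $T\ge1/4$ loses nothing. The original statement prints the last term as $e^2(h'_k)^2\es^2\sum_{k=1}^K\frac1{4(t_k-t'_k)}$, which equals ours for constant steps. For variable steps, $h'_k$ belongs inside the sum, and the gaps are the ones that the algorithm uses, as in Lemma B.1 there. The original assumptions are printed with the range $t\ge1$, but the original proof uses them at all visited times, as we do. Appendix~\ref{app:conventions} shows that these readings of the gaps and of the time range are necessary.
\end{remark}

\begin{corollary}
Let $0<\varepsilon\le1/2$ and $\Lambda=\log\frac{d+m_2}{\varepsilon}$. Take $h_k=\frac1{3(L+1)}$, $h'_k=\frac1{2(L+1)}$, $t_0\ge\frac1{6(L+1)}$ and $K=\lceil3(L+1)\Lambda\rceil$. If Assumptions~\ref{as:score}--\ref{as:lip} hold with $\es\le\varepsilon/\sqrt\Lambda$, then $\KL{p_{t_0}}{\hat p_{t_0}}\le7\varepsilon^2$.
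\end{corollary}

\noindent
Indeed, $T\ge\Lambda\ge\log2$, so the first term of \eqref{eq:main} is at most $(d+m_2)e^{-2T}\le\varepsilon^2$. The sum equals $\frac92Kh_1\le\frac92(\Lambda+\frac16)\le6\Lambda$.

\subsection{The Non-Smooth Case}

Theorem 3.3 of \citet{jain2025} asserts \eqref{eq:original}, with $e^4$ in place of $e^2$, under Assumptions~\ref{as:score} and~\ref{as:moment} alone. It requires $t'_0>0$, steps $h'_k<\sigma^2_{t'_{k-1}}/d$ and a prescribed value of $K$. The next result rules out any such bound. It applies in particular to every schedule with constant steps, whatever their size and number.

\begin{theorem}\label{thm:counter}
Let $p_{\mathrm{data}}=\gamma$ in any dimension. Fix $\es>0$ and a schedule with $t'_0<t'_k$ for $1\le k<K$. For every $M$ there is an estimate $\hat s$ that satisfies Assumption~\ref{as:score}, has a well-defined flow, and gives $\KL{p_{t_0}}{\hat p_{t_0}}>M$.
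\end{theorem}

\noindent
\textit{Proof Sketch.} Add to the true score a thin bump that travels at the speed it gives to particles. The bump is small in $L^2(p_t)$ at every time, yet it sweeps up all the mass in its path. Appendix~\ref{app:counter} has the details. The gap in the original argument is in Lemma C.3 there, which applies Assumption~\ref{as:score} at $\hat x(t)$, whose law need not be $p_t$.

\begin{remark}
Our proof uses Assumption~\ref{as:lip} on one interval $[t'_{k-1},t_k]$ at a time, so $L$ may depend on $k$. In particular, if $\hat s_t$ is $(d/\sigma_t^2)$-Lipschitz, then \eqref{eq:main} holds whenever $h'_k\le\sigma^2_{t'_{k-1}}/(4d)$. This hypothesis on the estimate restores steps of the claimed order.
\end{remark}

\section{Conclusions}

The multi-step consistency sampler becomes exact when its Gaussian inputs are shifted, and the KL guarantee of \citet{jain2025} follows from a bound on the length of that shift. The initialization needs no separate analysis. The Lipschitz assumption serves only to compare two trajectories over one jump, and without it no bound in terms of the score error and the schedule is possible. It would be useful to know which weaker conditions on a trained model still allow this comparison.

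\newpage
\appendix

\section{The exact counterpart of the sampler}\label{app:exact}

Let $y\sim p_{\mathrm{data}}$ and $g,z_0,\dots,z_K\sim\gamma$ be independent, and write $z=(z_0,\dots,z_K)$. Define
\begin{equation}\label{eq:exact}
x_K=N_T(y,z_K),\qquad x_{k-1}=N_{\tau_k}\big(f_k(x_k),z_{k-1}\big)\quad(k=K,\dots,1).
\end{equation}
By \eqref{eq:marginals} and downward induction, $x_k\sim p_{t_k}$ for every $k$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Error of one jump}

\begin{lemma}\label{lem:jump}
Under the hypotheses of Theorem~\ref{thm:main}, $\E\|f_k(x_k)-\hat f_k(x_k)\|^2\le4(h'_k)^2\es^2$.
\end{lemma}

\begin{proof}
Solve both equations \eqref{eq:odes} on $I=[t'_{k-1},t_k]$ with $x(t_k)=\hat x(t_k)=x_k$. Let $D=\max_{t\in I}\|x(t)-\hat x(t)\|$, which is finite by continuity. The two velocities differ by at most $(1+L)D+\|(s_t-\hat s_t)(x(t))\|$. Since $(1+L)h'_k\le\frac12$, integrating gives
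\[
D\le\frac D2+\int_I\|(s_t-\hat s_t)(x(t))\|\,dt.
\]
By Cauchy--Schwarz, $D^2\le4h'_k\int_I\|(s_t-\hat s_t)(x(t))\|^2\,dt$. Now take expectations and use $x(t)\sim p_t$ and Assumption~\ref{as:score}.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

\begin{proof}
\textbf{The shift.} Let $S(g,z)$ be the output of Algorithm~\ref{alg} with initial point $\hat x_K=N_T(g,z_K)$ and noises $z_{K-1},\dots,z_0$. This initial point has law $\gamma$, so $S(g,z)\sim\hat p_{t_0}$. Define $u=(u_0,\dots,u_K)$ by
\[
u_K=\frac{y-g}{\sqrt{e^{2T}-1}},\qquad
u_{k-1}=\frac{f_k(x_k)-\hat f_k(x_k)}{\sqrt{e^{2\tau_k}-1}}\quad(1\le k\le K).
\]
Each $u_k$ depends only on $y$, $g$ and the $z_j$ with $j>k$. By \eqref{eq:shift} and \eqref{eq:exact}, the algorithm run on $z+u$ visits $x_K,\dots,x_0$ in turn, so $S(g,z+u)=x_0$. From $\E\|y-g\|^2=d+m_2$, Lemma~\ref{lem:jump} and $e^{2\tau}-1\ge2\tau$, we get
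\begin{equation}\label{eq:energy}
\frac12\E\|u\|^2\le\frac{d+m_2}{2(e^{2T}-1)}+\es^2\sum_{k=1}^K\frac{(h'_k)^2}{\tau_k}.
\end{equation}

\noindent
\textbf{Its cost.} Let $\varphi$ be the standard Gaussian density of $z$, and let $\rho=p_{t_0}/\hat p_{t_0}$. Both densities in this ratio are Gaussian mixtures, hence positive. Put $W=\rho(x_0)\,\varphi(z+u)/\varphi(z)$. Then
\[
\E[W\mid y,g]=\int\rho(S(g,z+u))\,\varphi(z+u)\,dz=\int\rho(S(g,z))\,\varphi(z)\,dz.
\]
For the second equality, integrate in the order $z_0,z_1,\dots,z_K$. When $z_k$ is reached, the remaining shifts $u_k,\dots,u_K$ do not depend on it, so a translation removes $u_k$. Averaging over $g$ gives $\E W=\int\rho\,\hat p_{t_0}=1$. Since $\log W\le W-1$,
\[
\log\rho(x_0)\le W-1+\langle z,u\rangle+\tfrac12\|u\|^2.
\]
The right side is integrable by \eqref{eq:energy}, and $\E\langle z,u\rangle=0$ because $u_k$ is independent of $z_k$. Therefore
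\[
\KL{p_{t_0}}{\hat p_{t_0}}=\E\log\rho(x_0)\le\tfrac12\E\|u\|^2,
\]
and \eqref{eq:energy} gives \eqref{eq:main}. The bound \eqref{eq:original} follows because $1\le e^2/4$ and $2(e^{2T}-1)=4e^T\sinh T\ge e^T$ for $T\ge1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
Here $p_t=\gamma$ and $s_t(x)=-x$ for all $t$. Put $a=t'_0$, and choose $b\in(a,t_1)$ with $b<t'_k$ for $1\le k<K$. Let $x^{(1)}$ denote the first coordinate of $x$ and $e_1$ the first basis vector. Consider estimates of the form
\begin{equation}\label{eq:perturb}
\hat s_t(x)=-x+\mathbf 1_{[a,b]}(t)\,v_t(x^{(1)})\,e_1,
\end{equation}
where $v$ is smooth and uniformly Lipschitz in space. The empirical flow is well defined, and $\hat f_k$ is the identity for $k\ge2$, so $\hat x_1\sim\gamma$. The first coordinate of the output is therefore $N_{\tau_1}(F(\xi),\zeta)$. Here $\xi,\zeta$ are independent standard normal variables, and $F$ is the solution map of $\dot w=-v_t(w)$ from time $b$ back to time $a$.

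Given $R>0$, set
\[
c=\frac{2R}{b-a},\qquad m(t)=R-c(t-a),\qquad \eta=\frac{2\es^2}{c^2},\qquad
v_t(w)=c\,e^{-(w-m(t))^2/\eta^2}.
\]
Assumption~\ref{as:score} holds, since $\E\,v_t(\xi)^2\le(2\pi)^{-1/2}\int_\R v_t(w)^2\,dw=c^2\eta/2=\es^2$.

The curve $m$ solves $\dot w=-v_t(w)$, with $m(b)=-R$ and $m(a)=R$. Solutions of a scalar Lipschitz ODE cannot cross, so $F(\xi)\ge R$ whenever $\xi\ge-R$. Let $H=\{x:x^{(1)}\le0\}$ and let $\Phi$ be the standard normal distribution function. Then
\[
q:=\hat p_{t_0}(H)\le\Phi(-R)+\Phi\Big(-\frac R{\sqrt{e^{2\tau_1}-1}}\Big)\longrightarrow0\qquad(R\to\infty).
\]
On the other hand, $p_{t_0}(H)=1/2$. Jensen's inequality on $H$ and on its complement gives
\[
\KL{p_{t_0}}{\hat p_{t_0}}\ge\frac12\log\frac1{2q}+\frac12\log\frac1{2(1-q)}\longrightarrow\infty.\qedhere
\]
\end{proof}

\section{Notes on the setup}\label{app:conventions}

This appendix justifies the setup and the readings in Remark~\ref{rem:reading}. These points concern the statement of the theorem, and apply equally to the original proof.

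\paragraph{Existence of the flows.}
We use \citet[Proposition 8.1.8]{ags2008}. Suppose that a weakly continuous curve of probability measures $\mu_t$ solves $\partial_t\mu_t+\nabla\cdot(V_t\mu_t)=0$ on a compact time interval. Suppose also that $V_t$ is locally bounded and locally Lipschitz, uniformly in $t$, and that $\iint\|V_t\|\,d\mu_t\,dt<\infty$. Then the flow of $V$ exists on the whole interval for almost every starting point under the initial measure, and it carries that measure to $\mu_t$.

The Fokker--Planck equation for $p_t$ has this form with $V_t(x)=-x-s_t(x)$, which is smooth for $t>0$. Since $s_t(x)=-\E[z\mid N_t(y,z)=x]/\sigma_t$ for $z\sim\gamma$, we have $\E_{p_t}\|V_t\|\le\sqrt{d+m_2}+\sqrt d/\sigma_t$. This is integrable on $(0,T]$. Applying the proposition in reversed time gives \eqref{eq:marginals} for $t'>0$. Almost every trajectory has finite length, so it extends continuously to $t'=0$, where its law is $p_{\mathrm{data}}$. We set $f=0$ on the exceptional null set.

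The empirical field is Lipschitz, and $\|\hat s_t(0)\|\le\es+\sqrt d/\sigma_t+L\sqrt{d+m_2}$ is integrable in $t$. Its flow therefore exists from every point by the Picard--Lindel\"of theorem in integral form.

\paragraph{The time range.}
If $t'_0<1$, we may take $b<1$ in Appendix~\ref{app:counter}. Then $\hat s_t$ is exact and $1$-Lipschitz for all $t\ge1$, while the KL error is arbitrarily large. So assumptions at times $t\ge1$ alone do not suffice for a sampler that visits earlier times.

\paragraph{The gaps in the sum.}
The printed sum omits the last gap $t_0-t'_0$ that the algorithm uses. To see that this gap is needed, take $d=1$, $p_{\mathrm{data}}=\gamma$ and $\es=\varepsilon\le1/2$, with the schedule
\[
t'_0=1,\qquad t_0=1+\varepsilon^4,\qquad t'_k=1+\frac k{12},\qquad t_k=t'_k+\frac1{12}\quad(1\le k\le K).
\]
Use \eqref{eq:perturb} with $[a,b]=[1,\frac{25}{24}]$ and $v_t(w)=\varepsilon\sin(w/\varepsilon)$. The hypotheses of Theorem~\ref{thm:main} hold with $L=2$ and $h'_k=1/6$. We have $F(\xi)=\varepsilon\psi(\xi/\varepsilon)$, where $\psi$ is the time-$\frac1{24}$ map of $\dot\theta=\sin\theta$. Along this flow $\frac d{dt}\cos\theta=-\sin^2\theta$, so the periodic function $\cos\psi$ has a negative mean, say $-\kappa$.

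Let $\varepsilon\to0$. Then $\xi/\varepsilon$ becomes uniform modulo $2\pi$, and $\hat x_0/\varepsilon-\psi(\xi/\varepsilon)\to0$ in probability. Hence the mean of $\cos(x/\varepsilon)$ tends to $-\kappa$ under $\hat p_{t_0}$ and to $0$ under $p_{t_0}$. Pinsker's inequality gives $\liminf_{\varepsilon\to0}\KL{p_{t_0}}{\hat p_{t_0}}\ge\kappa^2/2$ for every $K$. The printed bound tends to $2e^{-T}$, which is smaller than this when $K$ is large.

\end{document}
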